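# Sharp Relative Error Criteria for the Viscosity Forward-Backward Splitting Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be $\beta$-cocoercive and $B$ maximal monotone on a Hilbert space, let $A+B$ have a zero, and let $f$ be a $\kappa$-contraction. We study the iteration $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n-\delta_n)x_n+\delta_n(I+r_nB)^{-1}(I-r_nA)x_n+e_n$, where $\|e_n\|$ is at most $\eta_n$ times the forward-backward residual. Known strong convergence theorems require $\sum\eta_n^2<\infty$ or $\eta_n^2/\alpha_n\to0$. Put $\sigma_n=\delta_n(2-r_n/(2\beta)-\delta_n)>0$. Under mild parameter conditions, we show that it suffices for $\eta_n^2/\sigma_n$ to have upper uniform density less than $2(1-\kappa)$ with respect to $\alpha_n$. For $A=0$ and $\eta_n=o(\sigma_n)$, this condition is also necessary for convergence on all problems and for all step sizes $r_n\ge1$. The constant $2(1-\kappa)$ remains sharp for each finite $\beta$ and each fixed step size and relaxation factor. For convex minimization with a fixed step size, $\inf\sigma_n>0$, and weights such as $\alpha_n=(n+1)^{-p}$ with $0<p\le1$, the condition $\eta_n\to0$ is enough, and it is necessary among nonincreasing tolerances.

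## 1. Introduction

Throughout, $H$ is a real Hilbert space, $A:H\to H$ is $\beta$-cocoercive, and $B$ is maximal monotone. We allow $\beta=\infty$, by which we mean $A=0$ and $1/\beta=0$. We are concerned with the inclusion
$$0\in Ax+Bx, \tag{1}$$
whose solution set $S$ is assumed to be nonempty.

The forward-backward method [1] for (1) need not converge in norm. One remedy is to combine it with viscosity approximation [2] and the contraction proximal point algorithm [3]. Given a $\kappa$-contraction $f:H\to H$, $0\le\kappa<1$, and $x_1\in H$, this leads to
$$x_{n+1}=\alpha_nf(x_n)+\gamma_nx_n+\delta_nJ^B_{r_n}(I-r_nA)x_n+e_n, \tag{2}$$
where $J_r^B=(I+rB)^{-1}$ and $\alpha_n+\gamma_n+\delta_n=1$. The intended limit is the unique fixed point $z$ of $P_Sf$. Given tolerances $\eta_n\ge0$, we call a sequence generated by (2) *admissible* if
$$\|e_n\|\le\eta_n\|x_n-J^B_{r_n}(I-r_nA)x_n\|\quad\text{for all }n. \tag{3}$$

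Relative error criteria go back to Rockafellar [4], who used summable tolerances. Han and He [5] admitted square summable ones. For the contraction proximal point algorithm, Tian and Wang [6] obtained strong convergence when
$$\sum_n\eta_n^2<\infty\qquad\text{or}\qquad\eta_n^2/\alpha_n\to0. \tag{4}$$
Boikanyo [7, Theorems 10 and 15] proved that either condition in (4) gives $x_n\to z$ in (2). His other assumptions are $\kappa<1/2$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\inf r_n\le\sup r_n\le\beta$, and that $(\delta_n)$ stays in a compact subset of $(0,3/2)$.

Over-relaxed proximal schemes are studied in [8, 9], a multiparameter forward-backward scheme in [10], and an over-relaxed viscosity proximal scheme in [11]. Absolute errors are treated in [12] and in the recent papers [13, 14]. To our knowledge, the relative criteria available for (2) do not go beyond (4), and no necessary condition on $(\eta_n)$ has been published.

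How large can the tolerances be? We study this question for every $\kappa<1$ and for
$$\alpha_n\in(0,1),\qquad r_n>0,\qquad 0<\delta_n<2-\frac{r_n}{2\beta}. \tag{5}$$
This range of $(r_n,\delta_n)$ is familiar from the weak convergence theory [15, 16]. Put $\sigma_n:=\delta_n(2-r_n/(2\beta)-\delta_n)\in(0,1]$. Our criterion asks for constants $C$ and $d<2(1-\kappa)$ such that
$$\sum_{j=m}^n\frac{\eta_j^2}{\sigma_j}\le C+d\sum_{j=m}^n\alpha_j\qquad\text{for all }m\le n. \tag{6}$$

Theorem 7 shows that (6) is sufficient, under parameter conditions weaker than those of [7]. Theorem 9 shows that it cannot be weakened: when $A=0$ and $\eta_n=o(\sigma_n)$, any failure of (6), even at the critical value, produces unbounded iterates for some problem and some step sizes $r_n\ge1$. No monotonicity of the sequences is assumed. Theorem 11 shows that the constant $2(1-\kappa)$ is also sharp for each finite $\beta$ and constant $r_n,\delta_n$. Finally, Theorem 13 treats convex minimization with a fixed step size. There, if $\inf\sigma_n>0$ and, for instance, $\alpha_n=1/(n+1)$, the tolerances may tend to zero arbitrarily slowly.

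## 2. Preliminary Results

The assumptions on $A,B,S,f$ made above, and (5), remain in force. Cocoercivity means that $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$, so $A$ is $1/\beta$-Lipschitz. Consequently $A+B$ is maximal monotone, its graph is sequentially closed in the weak-strong topology, and $S$ is closed and convex [17]. We write
$$R_r:=I-J^B_r(I-rA),\qquad \mu_r:=1-\frac r{4\beta},\qquad w:=f(z)-z,$$
$$\ell:=2(1-\kappa),\qquad a_n:=(1-\kappa)\alpha_n,\qquad t_n:=\sum_{j<n}\alpha_j .$$
Then $R_rz=0$, $\langle w,y-z\rangle\le0$ for all $y\in S$, and
$$r^{-1}R_rx-Ax\in B(x-R_rx)\qquad(x\in H). \tag{7}$$

For a nonnegative sequence $(c_n)$, define its upper uniform density by
$$D_\alpha(c_n):=\inf\Big\{d\ge0:\ \sup_{m\le n}\sum_{j=m}^n(c_j-d\alpha_j)<\infty\Big\}\in[0,\infty].$$
This is an analogue of the upper Bohl exponent [18], with time measured by $t_n$. Condition (6) reads $D_\alpha(\eta_n^2/\sigma_n)<\ell$. The functional $D_\alpha$ is monotone, positively homogeneous, and insensitive to finitely many terms. Hence it is unchanged when $c_n$ is multiplied by factors tending to $1$.

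The first lemma is a known estimate (compare [15, 16]) with its remainder retained.

**Lemma 1.** *For $x,x'\in H$ and $r>0$, put $\Delta x=x'-x$, $\Delta A=Ax'-Ax$, and $\Delta R=R_rx'-R_rx$. Then*
$$\langle\Delta R,\Delta x\rangle\ge\mu_r\|\Delta R\|^2+r\beta\Big\|\Delta A-\frac{\Delta R}{2\beta}\Big\|^2, \tag{8}$$
*where the last term is omitted if $\beta=\infty$.*

*Proof.* By (7) and monotonicity, $\langle\Delta R-r\Delta A,\Delta x-\Delta R\rangle\ge0$. This settles the case $A=0$. For finite $\beta$, cocoercivity gives
$$\langle\Delta R,\Delta x\rangle\ge\|\Delta R\|^2+r\beta\|\Delta A\|^2-r\langle\Delta A,\Delta R\rangle,$$
and we complete the square. $\square$

**Lemma 2.** *For each $\varepsilon>0$ there is $K>0$ such that, for all $x\in H$ and $r>0$,*
$$2\langle w,x-z\rangle\le\varepsilon(1+\|x-z\|^2)+K\frac{\|R_rx\|^2}{\min\{1,r^2\}}.$$

*Proof.* Otherwise, for each $k$ the inequality with $K=k$ fails at some $(y_k,r_k')$. Put $p_k=R_{r_k'}y_k$. Then $\|y_k-z\|\le2\|w\|/\varepsilon$, and hence $p_k\to0$ and $p_k/r_k'\to0$. By (7),
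$$p_k/r'_k-Ay_k+A(y_k-p_k)\in(A+B)(y_k-p_k),$$
and the left side tends to zero. Thus any weak cluster point $y$ of $(y_k)$ lies in $S$. But $2\langle w,y-z\rangle\ge\varepsilon$, a contradiction. $\square$

For any sequence $(x_n)$ in $H$, we use the notation
$$s_n=\|x_n-z\|,\quad p_n=R_{r_n}x_n,\quad w_n=f(x_n)-x_n,\quad\hat x_n=x_n+\alpha_nw_n-\delta_np_n,$$
so that (2) becomes $x_{n+1}=\hat x_n+e_n$. Lemma 1 and the bound $\|w_n\|\le2s_n+\|w\|$ give
$$\Gamma_n:=\frac{\langle p_n,x_n-z\rangle}{\mu_{r_n}}\ge\|p_n\|^2,\qquad\|w_n\|^2\le(4+\|w\|^2)(1+s_n^2). \tag{9}$$

**Lemma 3.** *Suppose that $\alpha_n/(\sigma_n\min\{1,r_n^2\})\to0$. For each $\theta\in(0,1)$ and all sufficiently large $n$,*
$$\|\hat x_n-z\|^2+(1-\theta)\sigma_n\Gamma_n\le(1-(\ell-\theta)\alpha_n)s_n^2+\theta\alpha_n. \tag{10}$$

*Proof.* By (9),
$$\|x_n-z-\delta_np_n\|^2=s_n^2-2\delta_n\mu_{r_n}\Gamma_n+\delta_n^2\|p_n\|^2\le s_n^2-\sigma_n\Gamma_n.$$
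Also $2\langle w_n,x_n-z\rangle\le-\ell s_n^2+2\langle w,x_n-z\rangle$ and $\delta_n<2$. Therefore
$$\|\hat x_n-z\|^2\le(1-\ell\alpha_n)s_n^2-\sigma_n\Gamma_n+2\alpha_n\langle w,x_n-z\rangle+4\alpha_n\|p_n\|\|w_n\|+\alpha_n^2\|w_n\|^2.$$
Put $Z_n=\frac\theta2\alpha_n(1+s_n^2)+\frac\theta2\sigma_n\Gamma_n$. Lemma 2 with $\varepsilon=\theta/2$, together with the hypothesis, gives $2\alpha_n\langle w,x_n-z\rangle\le Z_n$ for large $n$. Moreover,
$$4\alpha_n\|p_n\|\|w_n\|+\alpha_n^2\|w_n\|^2\le\frac\theta2\sigma_n\|p_n\|^2+\Big(1+\frac8{\theta\sigma_n}\Big)\alpha_n^2\|w_n\|^2.$$
By (9) and $\alpha_n/\sigma_n\to0$, this too is at most $Z_n$ for large $n$. $\square$

The next lemma is a variant of Xu's lemma [19] in which individual steps may be expansive.

**Lemma 4.** *Let $\sum\alpha_n=\infty$, $D_\alpha(c_n)<d$, and $q_n=\exp(c_n-d\alpha_n)$. Suppose that nonnegative sequences satisfy*
$$X_{n+1}\le q_nX_n+\alpha_nb_n+\epsilon_n,\qquad b_n\to0,\qquad\sum\epsilon_n<\infty.$$
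*Then $X_n\to0$.*

*Proof.* There are $C,\chi>0$ with $\prod_{j=m}^{n-1}q_j\le Ce^{-\chi(t_n-t_m)}$ for all $m\le n$. Hence
$$X_n\le CX_1e^{-\chi t_n}+C\sum_{j<n}(\alpha_jb_j+\epsilon_j)e^{-\chi(t_n-t_{j+1})}.$$
Each fixed term tends to zero, and $\sum_{j<n}\alpha_je^{-\chi(t_n-t_{j+1})}\le e^\chi/\chi$ by comparison with an integral. Thus, for every $N$,
$$\limsup_nX_n\le C\frac{e^\chi}{\chi}\sup_{j\ge N}b_j+C\sum_{j\ge N}\epsilon_j .$$
Let $N\to\infty$. $\square$

For minimization problems we need a merit function. It is the forward-backward envelope of Patrinos and Bemporad [20], with an enlarged quadratic term so as to cover the whole range (5).

**Lemma 5.** *Let $\beta<\infty$, $A=\nabla g$, and $B=\partial h$, where $g$ is convex and Fréchet differentiable and $h$ is proper, convex, and lower semicontinuous. Fix $r\in(0,4\beta)$ and a compact set $\mathcal I\subset(0,2\mu_r)$. There are $\varphi:H\to[0,\infty)$ and $C>0$ such that, for all $x,v\in H$ and $\delta\in\mathcal I$,*
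$$\varphi(x)\le C\langle R_rx,x-z\rangle, \tag{11}$$
$$\varphi(x-\delta R_rx+v)\le\varphi(x)-2\|R_rx\|^2+C\|v\|^2. \tag{12}$$

*Proof.* Write $p=R_rx$ and $p'=R_rx'$, and define
$$\varphi_0(x)=g(x)-\langle Ax,p\rangle+h(x-p)-(g+h)(z).$$
This is finite by (7). The point $z$ minimizes $g+h$, and the descent lemma gives $g(x-p)\le g(x)-\langle Ax,p\rangle+\|p\|^2/(2\beta)$. Hence $\varphi_0(x)\ge-\|p\|^2/(2\beta)$.

In the notation of Lemma 1, convexity and (7) give
$$g(x')-g(x)\le\langle Ax',\Delta x\rangle,\qquad h(x'-p')-h(x-p)\le\langle p'/r-Ax',\Delta x-\Delta R\rangle.$$
It follows that
$$\varphi_0(x')-\varphi_0(x)\le r^{-1}\langle p',\Delta x-\Delta R\rangle-\langle\Delta A,p\rangle. \tag{13}$$
Taking $x=z$ shows that $\varphi_0(x')\le r^{-1}\langle p',x'-z\rangle$ for every $x'$.

Now take $\Delta x=-\delta p+v$ and put $W=\|\Delta R\|^2+\|\Delta A\|^2$. The positive constants below are independent of $x$, $v$, and $\delta\in\mathcal I$. Inserting $p'=p+\Delta R$ into (13) and using Young's inequality, we get
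$$\varphi_0(x')-\varphi_0(x)\le-c_1\|p\|^2+C_1(W+\|v\|^2).$$
On the other hand, $p=(v-\Delta x)/\delta$ and (8) yield
$$\begin{aligned}\|p'\|^2-\|p\|^2&=\|\Delta R\|^2+\frac2\delta\langle\Delta R,v-\Delta x\rangle\\&\le\frac2\delta\|\Delta R\|\|v\|-\Big(\frac{2\mu_r}\delta-1\Big)\|\Delta R\|^2-\frac{2r\beta}\delta\Big\|\Delta A-\frac{\Delta R}{2\beta}\Big\|^2\\&\le-c_2W+C_2\|v\|^2.\end{aligned}$$
Let $K=\max\{C_1/c_2,1/(2\beta)\}$ and $\varphi(x)=(2/c_1)(\varphi_0(x)+K\|R_rx\|^2)$. Then $\varphi\ge0$ and (12) holds. Inequality (11) follows from the upper bound on $\varphi_0$ and from $\mu_r\|p\|^2\le\langle p,x-z\rangle$. $\square$

A smooth function $\psi$ on $(0,\infty)$ is *completely monotone* if $(-1)^k\psi^{(k)}\ge0$ for all $k\ge0$.

**Lemma 6** (Bernstein; see [21, Section XIII.4]). *The completely monotone functions are exactly the Laplace transforms, finite on $(0,\infty)$, of positive measures on $[0,\infty)$. If $\Phi\ge0$ has a completely monotone derivative, then $e^{-\Phi}$ is completely monotone.*

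## 3. Main Results

**Theorem 7.** *Let $A$ be $\beta$-cocoercive, $B$ maximal monotone, $S\neq\emptyset$, and $f$ a $\kappa$-contraction with $\kappa<1$. Suppose that (5) holds and that*

(i) $\sum\alpha_n=\infty$,

(ii) $\alpha_n/(\sigma_n\min\{1,r_n^2\})\to0$,

(iii) $D_\alpha(\eta_n^2/\sigma_n)<2(1-\kappa)$.

*Then every admissible sequence converges strongly to the fixed point $z$ of $P_Sf$.*

*Proof.* By (iii), we can fix $\theta\in(0,1)$ so small that $c_n:=\eta_n^2/((1-\theta)\sigma_n)$ satisfies $D_\alpha(c_n)<\ell-\theta$. In particular, $(c_n)$ is bounded. Let $b_n$ be the least nonnegative number for which
$$\|\hat x_n-z\|^2+(1-\theta)\sigma_n\|p_n\|^2\le(1-(\ell-\theta)\alpha_n)s_n^2+\alpha_nb_n.$$
Lemma 3, applied with any $\varepsilon\in(0,\theta]$ in place of $\theta$, shows that $b_n\le\varepsilon$ for large $n$. Thus $b_n\to0$.

Put $q_n=\exp(c_n-(\ell-\theta)\alpha_n)$ and $b_n'=(1+c_n)b_n$. The Cauchy–Schwarz inequality in $\mathbb R^2$ gives
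$$\begin{aligned}(\|\hat x_n-z\|+\eta_n\|p_n\|)^2&\le(1+c_n)\big(\|\hat x_n-z\|^2+(1-\theta)\sigma_n\|p_n\|^2\big)\\&\le q_ns_n^2+\alpha_nb_n'.\end{aligned} \tag{14}$$
By (3), the left side is at least $s_{n+1}^2$. Since $b_n'\to0$, Lemma 4 yields $s_n\to0$. $\square$

*Remark 8.* Under the hypotheses of [7, Theorems 10 and 15], both $\sigma_n$ and $r_n$ are bounded away from zero, and either condition in (4) gives $D_\alpha(\eta_n^2/\sigma_n)=0$. Theorem 7 therefore contains both results. It also allows $r_n\to0$, and it allows $\delta_n$ to approach either end of its range.

For $\alpha_n=1/(n+1)$ and constant $\sigma_n=\sigma$, condition (iii) admits $\eta_n^2=c/n$ with $0<c<2(1-\kappa)\sigma$. It also admits $\eta_n=1$ for $n=2^{k^2}$, with $\eta_n=0$ otherwise. Neither sequence satisfies (4).

The usual absolute errors may be added as well. Suppose that the right side of (3) is increased by $\epsilon_n\ge0$, where $(\epsilon_n)$ is a summable sequence plus $o(\alpha_n)$. Define $X_1=s_1^2$, $Y_1=0$, and
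$$X_{n+1}=q_nX_n+\alpha_nb_n',\qquad Y_{n+1}=\sqrt{q_n}\,Y_n+\epsilon_n.$$
By (14), Minkowski's inequality, and induction, $s_n\le\sqrt{X_n}+Y_n$. Both terms tend to zero by Lemma 4.

We now show that (iii) is necessary.

**Theorem 9.** *Fix $\kappa\in[0,1)$ and let $\beta=\infty$, so that $A=0$ and $\sigma_n=\delta_n(2-\delta_n)$. Let $\alpha_n\in(0,1)$, $\delta_n\in(0,2)$, and $\eta_n\ge0$ satisfy $\sum\alpha_n=\infty$ and $(\alpha_n+\eta_n)/\sigma_n\to0$. The following are equivalent.*

(a) $D_\alpha(\eta_n^2/\sigma_n)<2(1-\kappa)$.

(b) *For every $H$, every maximal monotone $B$ with a zero, every $\kappa$-contraction $f$, and all step sizes $r_n\ge1$, each admissible sequence converges strongly to $z$.*

(c) *For all such data, each admissible sequence is bounded.*

*Proof.* Theorem 7 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. Assume that (a) fails. We construct an unbounded admissible sequence.

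Put $\hat\sigma_j=\sigma_j-2a_j\delta_j$, so that $\hat\sigma_j/\sigma_j\to1$. Decreasing a tolerance only restricts the allowed errors. After setting finitely many $\eta_j$ to zero, we may therefore assume that $\hat\sigma_j>0$ whenever $\eta_j>0$. Define
$$Q_j=\Big(1+\frac{\eta_j^2}{\hat\sigma_j}\Big)^{1/2},\qquad\lambda_j=\log Q_j,\qquad\rho_j=\frac{(1-a_j)\eta_j}{\hat\sigma_jQ_j},$$
with $Q_j=1$ and $\rho_j=0$ if $\eta_j=0$. Then $\rho_j\to0$, $\lambda_j\to0$, and $\lambda_j=(1+o(1))\eta_j^2/(2\sigma_j)$. Hence $D_\alpha(\lambda_j)\ge1-\kappa$.

*Step 1: a long window with little net contraction.* We use a selection argument of Pliss type [22]. Fix $L>1/(1-\kappa)$, and put $d=1-\kappa-1/L$ and $U_j=\sum_{i<j}(\lambda_i-d\alpha_i)$. Since $d<D_\alpha(\lambda_j)$, the differences $U_n-U_i$ with $i\le n$ are unbounded above.

Given $G\ge L$, let $n$ be the first index such that $U_n-U_i>G$ for some $i\le n$. Minimality gives $U_n\ge U_j$ for $i\le j\le n$. If $j<i$ and $t_n-t_j\le L$, then $U_i-U_j\ge-dL\ge-G$, and again $U_n\ge U_j$. Thus, if $m_0$ is the first index with $t_n-t_{m_0}\le L$, then
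$$\sum_{i=j}^{n-1}\lambda_i\ge d(t_n-t_j)\qquad(m_0\le j\le n). \tag{15}$$

Both $n$ and $m_0$ tend to infinity with $G$. Given $N\geq1$, we can therefore arrange that $m_0>N$, and hence $t_n-t_{m_0}>L-1$. We can also arrange that
$$\lambda_i\le1,\qquad 1-a_i\ge e^{-(1-\kappa+1/L)\alpha_i}\qquad(i\ge m_0),$$
and that $\bar\rho:=\sup_{i\ge m_0}\rho_i$ satisfies
$$\bar\rho^2+\bar\rho\sqrt{2L+3}\le\tfrac12. \tag{16}$$

Let $m$ be the first index in $[m_0,n]$ with $\sum_{i=m}^{n-1}\lambda_i\le L+1$. For this window only, replace $\eta_i$ by $0$ for $i<m$, and change $Q_i,\lambda_i,\rho_i$ accordingly. Inequality (15) survives, because if $m>m_0$, then $\sum_{i=m}^{n-1}\lambda_i>L$. With $K_j:=\prod_{i<j}Q_i$, we obtain
$$\log K_n\le L+1,\qquad\prod_{i=j}^{n-1}(1-a_i)Q_i\ge e^{-2(t_n-t_j)/L}\ge e^{-2}\quad(m_0\le j\le n). \tag{17}$$

*Step 2: a model in which the residual operators are projections.* We work in real $L^2(0,1)$ and start from the constant function $\xi_1=1$. Given a unit vector $\xi_j$ with $j<n$, choose $\tau_j\in(0,1]$ so that the operator $E_j$ of multiplication by $\mathbf 1_{(\tau_j,1)}$ satisfies $\|E_j\xi_j\|=\rho_j$. This is possible by continuity, since $\rho_j<1$. If $\rho_j=0$, take $\tau_j=1$. Put
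$$M_j=(1-a_j)I-\delta_jE_j,\qquad\xi_{j+1}=\frac{Q_j}{1-a_j}M_j\xi_j.$$
The operator $M_j$ is self-adjoint, and $M_j^2=(1-a_j)^2I-\hat\sigma_jE_j$. Therefore $\|M_j\xi_j\|^2=(1-a_j)^2-\hat\sigma_j\rho_j^2=(1-a_j)^2/Q_j^2$, so $\xi_{j+1}$ is a unit vector. Furthermore,
$$M_j\xi_{j+1}=(1-a_j)Q_j\xi_j-\frac{Q_j\hat\sigma_j}{1-a_j}E_j\xi_j, \tag{18}$$
where the last term lies in the range of $E_j$ and has norm $\eta_j$.

Let $u(s)=\min\{s^{-1/2},K_n\}$. Then $\|u\|^2=1+2\log K_n\le2L+3$. We claim that
$$\langle u,\xi_j\rangle\ge\tfrac12\qquad(2\le j\le n). \tag{19}$$
Put $\tau_j^*=\min\{1,\tau_1,\dots,\tau_{j-1}\}$. On $(0,\tau_j^*)$ we have $\xi_j=K_j$. Hence $K_j^2\tau_j^*\le1$, and so $u\ge K_j$ on this interval.

Choose $i<j$ with $\tau_i=\tau_j^*$. Then $\xi_i=K_i$ on $(0,\tau_i)$, so
$$K_j^2\tau_j^*\ge K_i^2\tau_i=1-\rho_i^2\ge1-\bar\rho^2.$$
In particular, the restriction of $\xi_j$ to $(\tau_j^*,1)$ has norm at most $\bar\rho$. Thus $\langle u,\xi_j\rangle\ge1-\bar\rho^2-\bar\rho\|u\|$, and (16) gives (19).

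Now consider the recursion
$$y_1=0,\qquad y_{j+1}=(1-a_j)y_j-\delta_jE_jy_j+\alpha_ju+\eta_j\|E_jy_j\|\xi_{j+1}\quad(j<n). \tag{20}$$
By (18) and (19),
$$\langle y_{j+1},\xi_{j+1}\rangle\ge(1-a_j)Q_j\langle y_j,\xi_j\rangle+\alpha_j/2.$$
Iterating and using (17), we find $\|y_n\|\ge(t_n-t_{m_0})/(2e^2)$. Hence
$$\frac{\|y_n\|}{\|u\|}\ge\frac{L-1}{2e^2\sqrt{2L+3}}. \tag{21}$$
The right side tends to infinity with $L$. The ratio is unchanged if $u$ is multiplied by a positive constant in (20).

*Step 3: a single operator for all windows.* Put $N_1=1$, and suppose that $r_j\ge1$ has been chosen for $j<N_k$. Apply Steps 1 and 2 with $N=N_k$ and large $L$, and rescale $u$. By (21), we obtain $n>N_k$ and $u_k$ with $\|u_k\|=2^{-k}$ for which $\|y_n\|>k$. Put $N_{k+1}=n$.

For $\Lambda>0$, let $B_k$ be multiplication by $e^{\Lambda(s-1)}$ on $L^2(0,1)$, and put $r_j=e^{\Lambda(1-\tau_j)}\ge1$ for $N_k\le j<n$. The operator $I-J_{r_j}^{B_k}$ is multiplication by
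$$\frac{r_je^{\Lambda(s-1)}}{1+r_je^{\Lambda(s-1)}}\in[0,1].$$
By dominated convergence, it tends strongly to $E_j$ as $\Lambda\to\infty$, for each $j<n$. This includes $j<N_k$, where $r_j$ is already fixed and $E_j=0$. The recursion (20) has finitely many steps. We can therefore fix $\Lambda$ so large that $\|y_n\|>k$ still holds when each $E_j$ in (20) is replaced by $I-J_{r_j}^{B_k}$.

Finally, let
$$H=\bigoplus_kL^2(0,1),\qquad B=\bigoplus_kB_k,\qquad f(x)=\kappa x+(u_k)_k,\qquad x_1=0.$$
The operator $B$ is self-adjoint with $0\le B\le I$, so it is maximal monotone and has a zero. For $N_k\le j<N_{k+1}$, let $e_j$ be the last term of the $k$th modified recursion (20), placed in the $k$th summand.

That recursion has no error term before time $N_k$. Hence the $k$th component of $x_j$ follows it for $1\le j\le N_{k+1}$. Condition (3) holds, because the norm of the residual dominates that of its $k$th component. Thus $(x_j)$ is admissible and $\|x_{N_{k+1}}\|>k$ for every $k$, so (c) fails. $\square$

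*Remark 10.* If $(\delta_n)$ stays in a compact subset of $(0,2)$, the hypotheses of Theorem 9 reduce to $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\eta_n\to0$. At the critical density, the products in (17) may all be bounded, and the growth comes from the anchor $u$. This is in the spirit of the theorems of Perron and Datko, in which bounded responses force exponential stability [18, 23].

The construction above chooses large step sizes. The next theorem shows that fixing the parameters does not improve the constant. It applies, for example, to $\alpha_n=(n+1)^{-p}$ with $0<p\le1$.

**Theorem 11.** *Fix $\kappa\in[0,1)$, $\beta<\infty$, and constants $r_n=r$, $\delta_n=\delta$ satisfying (5), and write $\sigma_n=\sigma$. Let $\alpha_n=\psi(n)\in(0,1)$, where $\psi$ is completely monotone, $\alpha_n\to0$, and $\sum\alpha_n=\infty$. Let $\eta_n^2=c\alpha_n$.*

(a) *If $c<2(1-\kappa)\sigma$, every admissible sequence converges strongly to $z$.*

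(b) *If $c>2(1-\kappa)\sigma$, there are $H$, bounded linear $A,B,f$ satisfying the standing assumptions, and an admissible sequence with $\|x_n\|\to\infty$.*

(c) *If $c=2(1-\kappa)\sigma$ and $\sum\alpha_n^2<\infty$, there are such data and an admissible sequence with $\liminf\|x_n-z\|>0$.*

*Proof.* Part (a) follows from Theorem 7. For (b) and (c), write $c=\tau^2\ell\sigma$ with $\tau\ge1$. For real $\omega$, define the complex numbers
$$\hat A=\frac{i\omega}{\beta(2+i\omega)},\qquad\hat B=i\omega\Big(\frac1r-\frac1{2\beta}\Big),\qquad\hat R=\frac{r(\hat A+\hat B)}{1+r\hat B}.$$
Then $\operatorname{Re}\hat A=\beta|\hat A|^2$, $\operatorname{Re}\hat B=0$, and $\hat R=i\omega+\mu_r\omega^2+O(\omega^3)$. Since $\hat R(-\omega)=\overline{\hat R(\omega)}$, we have the analytic expansions
$$|\hat R|^2=\omega^2+O(\omega^4),\qquad\lambda(\omega):=-\log|1-\delta\hat R|^2=\sigma\omega^2+O(\omega^4).$$

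Choose $\omega_0>0$ so small that $\lambda$ maps $[0,\omega_0]$ homeomorphically onto an interval $[0,\lambda_0]$, and that $\delta|\hat R|\le(1-\alpha_1)/2$ there. We now regard $\hat A,\hat B,\hat R$ as functions of $\lambda\in[0,\lambda_0]$. For some $C\ge1/\lambda_0$,
$$|1-\delta\hat R|^2=e^{-\lambda},\qquad\sigma|\hat R|^2\ge\lambda-C\lambda^2. \tag{22}$$

By Lemma 6, there is a probability measure $\nu$ on $[0,\infty)$ such that
$$F(t):=\exp\Big(-\ell\int_1^{1+t}\psi(s)\,ds\Big)=\int e^{-t\lambda}\,d\nu(\lambda).$$
Let $H=L^2([0,\lambda_0],\nu;\mathbb C)$, viewed as a real Hilbert space. Let $A$ and $B$ be multiplication by $\hat A$ and $\hat B$, and let $f=\kappa I$. Then $A$ is $\beta$-cocoercive, $B$ is maximal monotone, $z=0$, and $R_r$ is multiplication by $\hat R$.

Put $T=I-\delta R_r$ and $y_n=T^{n-1}\mathbf 1$. Both $1-\lambda/\lambda_0$ and $\lambda-C\lambda^2$ are negative for $\lambda>\lambda_0$. Using (22) and the first two derivatives of $F$, we therefore obtain, for $n\ge2$,
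$$(1-\ell\alpha_n/\lambda_0)F(n-1)\le\|y_n\|^2\le F(n-1),\qquad\sigma\|R_ry_n\|^2\ge\ell\alpha_n(1-\zeta_n)F(n-1), \tag{23}$$
where $\zeta_n=C(\ell\alpha_n+|\psi'(n)|/\psi(n))$.

As a Laplace transform, $\psi$ is log-convex, so $|\psi'|/\psi$ is nonincreasing. Its limit is zero, since otherwise $\sum\psi(n)<\infty$. Thus $\zeta_n\to0$. Also $\sum|\psi'(n)|<\infty$, because $|\psi'|$ is nonincreasing and integrable on $[1,\infty)$.

Choose $N\ge2$ with $\zeta_n\le1/2$ for $n\ge N$. For these $n$, put
$$b_n=\tau\ell\alpha_n(1-\zeta_n)-a_n\ge0,\qquad x_n=y_n\prod_{j=N}^{n-1}(1+b_j),\qquad e_n=b_nTx_n+a_nx_n.$$
Then $x_{n+1}=(T-a_nI)x_n+e_n$, which is (2). Since $\|T\|\le1$, (23) gives
$$\|e_n\|\le\tau\ell\alpha_n(1-\zeta_n)\|x_n\|\le\eta_n\|R_rx_n\|.$$
For $n<N$, put $e_n=0$ and $x_n=(T-a_nI)^{-1}x_{n+1}$. The inverse exists because $|1-a_n-\delta\hat R|\ge(1-\alpha_1)/2$. The resulting sequence is admissible.

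Finally, use (23), $\log(1+b)\ge b-b^2$ for $b\ge0$, $\int_1^n\psi\le t_n$, and $\sum|\psi'(n)|<\infty$. For some $C'$ and all large $n$, they give
$$\log\|x_n\|\ge(\tau-1)\ell t_n-C'\Big(1+\sum_{j<n}\alpha_j^2\Big).$$
This proves (c). It also proves (b), since $\sum_{j<n}\alpha_j^2=o(t_n)$. $\square$

*Remark 12.* For $\alpha_n=1/(n+1)$, $\eta_n^2=c/(n+1)$, and any constant $r,\delta$ in the range (5), convergence to $z$ is thus guaranteed exactly when
$$c<2(1-\kappa)\,\delta\Big(2-\frac r{2\beta}-\delta\Big).$$
We do not claim that (6) is necessary for irregular tolerances when the step sizes are prescribed. Nor do we decide the equality case of Theorem 11 when $\sum\alpha_n^2=\infty$.

The examples in Theorem 11 rely on rotation, and those in Theorem 9 rely on varying the step size. For convex minimization with a fixed step size, much larger errors are harmless.

**Theorem 13.** *Let $\beta<\infty$, $A=\nabla g$, and $B=\partial h$ be as in Lemma 5, with $S\ne\emptyset$, and let $f$ be a $\kappa$-contraction with $\kappa<1$. Suppose that*

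(i) *$\alpha_n\in(0,1)$, $\alpha_n\to0$, and $\sup_n(1/\alpha_{n+1}-1/\alpha_n)<\infty$,*

(ii) *$r_n=r\in(0,4\beta)$, and $(\delta_n)$ stays in a compact subset of $(0,2-r/(2\beta))$.*

*If $\eta_n\to0$, then every admissible sequence converges strongly to $z$. If $\inf\eta_n>0$, this conclusion fails for some such problem in $\mathbb R^2$. Thus nonincreasing tolerances guarantee convergence to $z$ on this class if and only if they tend to zero.*

*Proof.* Choose $G>0$ with $1/\alpha_{n+1}-1/\alpha_n\le G$ for all $n$. This bound implies $\sum\alpha_n=\infty$. By (ii), $\inf\sigma_n>0$, so Lemma 3 applies.

Suppose that $\eta_n\to0$. Take $\varphi$ from Lemma 5 and write $\varphi_n=\varphi(x_n)$. By (11), there is $c>0$ with $\sigma_n\Gamma_n/2\ge c\varphi_n$ for all $n$. By (9) and (12) with $v=\alpha_nw_n+e_n$, there is $C_0>0$ such that, for large $n$,
$$\varphi_{n+1}\le\varphi_n-\|p_n\|^2+C_0\alpha_n^2(1+s_n^2). \tag{24}$$

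Fix any $\theta\in(0,1/2]$ with $(2+C_0)\theta\le1-\kappa$ and $(1+G)\theta\le c$. Young's inequality and (10) give, for large $n$,
$$\begin{aligned}s_{n+1}^2&\le(1+\theta\alpha_n)\|\hat x_n-z\|^2+\frac{2\eta_n^2}{\theta\alpha_n}\|p_n\|^2\\&\le(1-(\ell-2\theta)\alpha_n)s_n^2+2\theta\alpha_n-c\varphi_n+\frac\theta{\alpha_n}\|p_n\|^2,\end{aligned}$$
where we used $2\eta_n^2\le\theta^2$. Adding $\theta/\alpha_n$ times (24) cancels the last term:
$$s_{n+1}^2+\frac\theta{\alpha_n}\varphi_{n+1}\le(1-a_n)s_n^2+\Big(\frac\theta{\alpha_n}-c\Big)\varphi_n+(2+C_0)\theta\alpha_n.$$
Moreover,
$$(1-a_n)\frac\theta{\alpha_{n-1}}\ge(1-a_n)\theta\Big(\frac1{\alpha_n}-G\Big)\ge\frac\theta{\alpha_n}-(1+G)\theta\ge\frac\theta{\alpha_n}-c.$$
Hence $V_n:=s_n^2+\theta\varphi_n/\alpha_{n-1}$ satisfies $V_{n+1}\le(1-a_n)V_n+(2+C_0)\theta\alpha_n$ for large $n$. Since $\sum a_n=\infty$,
$$\limsup_ns_n^2\le\limsup_nV_n\le\frac{(2+C_0)\theta}{1-\kappa}.$$
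The constant $C_0$ does not depend on $\theta$. Letting $\theta\to0$ proves that $x_n\to z$.

Now suppose that $\eta:=\inf\eta_n>0$. In $\mathbb R^2$, take $g=0$, let $h$ be the indicator function of $\{0\}\times\mathbb R$, and let $f(x)=\kappa x+(1,0)$. Then $z=0$. Write $x_n=(u_n,v_n)$, so that $R_rx_n=(u_n,0)$. The errors $e_n=(0,\eta\delta_nu_n/2)$ satisfy (3). With $Z_n=u_n+2v_n/\eta$, iteration (2) becomes
$$u_{n+1}=(1-a_n-\delta_n)u_n+\alpha_n,\qquad Z_{n+1}=(1-a_n)Z_n+\alpha_n.$$
Since $\limsup|1-a_n-\delta_n|<1$, we have $u_n\to0$, while $Z_n\to1/(1-\kappa)$. Thus $x_n\to(0,\eta/\ell)\ne z$. $\square$

*Remark 14.* Condition (i) holds for $\alpha_n=(n+1)^{-p}$ with $0<p\le1$. For these weights, the viscosity proximal gradient and projected gradient methods with parameters as in (ii) tolerate, for instance, $\eta_n=1/\log(n+1)$. By Theorem 11(b), the same tolerances can send the iterates to infinity for a general monotone inclusion.
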